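# How many extreme residuals can be used in a location-scale model? Minimax rates for the Hill curve and intermediate quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the model $Y=a(x)+b(x)Z$ with Lipschitz functions of a scalar covariate, Ahmad, Deme, Diop and Girard showed that residuals can replace the unobserved errors in Hill's statistic when the number $k$ of upper order statistics is $o((n/\log n)^{2/3})$. We ask when such a restriction is necessary. The design is a regular grid in dimension $d$, and $a,b$ are $s$-Hölder with $s\le1$. The hazard rate of $Z$ is of order $1/(1+|z|)$ above a fixed quantile, with no smoothness or second-order condition. For the log-quantile of $Z$ at level $k/n$, and for the population value of Hill's statistic at that level, the minimax rate over a sufficiently large class of this kind is, up to logarithmic factors,
$$\max\big\{k^{-1/2},\ \min\big(n^{-s/(2s+d)},\,k^{-s/(s+d)}\big)\big\}.$$
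Hence, if $s<d$, no estimator keeps the iid rate for $k=n^\kappa$ with $\kappa>2s/(2s+d)$. If $s=d=1$, the iid rate is attainable up to logarithms for all intermediate $k$, but residual quantiles based on a consistent standardization of the bulk cannot beat $n^{-1/3}$. The exponent $2/3$ becomes a barrier for all estimators once the Lipschitz modulus is weakened by a suitable power of a logarithm. The lower bounds concern these finite-level quantities, not the limiting tail-index.

**Keywords:** Location-scale model, Hill estimator, intermediate quantile, residuals, minimax lower bound

**MSC:** 62G32, 62G08, 62C20

## 1 Introduction

Extreme-value inference in regression is often carried out in two stages. The location and scale functions are estimated first, and a method for independent and identically distributed (iid) data is then applied to the residuals. Ahmad, Deme, Diop and Girard [1] analyse this scheme for Hill's estimator [11] with a scalar fixed design, and multidimensional designs are treated in [2]. A general theory for residuals whose uniform relative error is $o_{\mathbb P}(k^{-1/2})$ is given in [8]. For related conditions on noisy order statistics, see [13].

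The proof of Theorem 3 in [1] has two independent parts. The first, equation (26) there, shows that Hill's statistics computed on the residuals and on the errors differ by $o_{\mathbb P}(k^{-1/2})$. It needs no second-order condition, but it forces $k=o((n/\log n)^{2/3})$. The second part is the classical iid theory. Lower bounds for the iid problem are well known [6, 10]. To our knowledge, no lower bound valid for all estimators is available for the first part. At fixed levels, the error distribution can be estimated at the parametric rate when the error density and the regression function are smooth enough [3, 14]. This might suggest that the restriction on $k$ is only technical.

The aim of this work is to decide the question when no smoothness is imposed on the error density. We find the minimax rate, up to logarithms, for every intermediate $k$. It has three regimes. In the first, the iid rate holds. In the second, additional extremes bring no improvement. In the third, the extremes themselves help to locate the scale function, and the rate improves again. The setting of [1] is exactly the borderline at which the second regime disappears.

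Several ideas are borrowed. Hiding a feature of the noise behind a random regression function goes back at least to [16]. Signals whose low-order moments agree under random shifts are used in multi-reference alignment [4]. Our estimator selects a model from a multiscale confidence region, in the spirit of [5]. The exponent $s/(s+d)$ is that of empirical processes indexed by sets with Hölder boundaries [7].

The model is described in Section 2 and the estimator in Section 3. The results are stated in Section 4 and illustrated in Section 5. All proofs are in the Appendix.

## 2 The location-scale family and its Hill curve

Let $n=m^d$ and let $x_1,\dots,x_n$ be the points of the grid $\{1/m,\dots,1\}^d$. They are numbered so that
$$|x_i-x_j|\le C(|i-j|/n)^{1/d},\tag{1}$$
which is possible by Lemma 1. We observe
$$Y_i=a(x_i)+b(x_i)Z_i,\qquad i=1,\dots,n,$$
where the $Z_i$ are iid with density $f$, survival function $\bar F$ and upper quantile function $q(p)=\inf\{z:\bar F(z)\le p\}$. Fix $0<\mu_3<\mu_2<\mu_1<\mu_0<1$. As in [1], the model is identified by
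$$q(\mu_2)=0,\qquad q(\mu_3)-q(\mu_1)=1.\tag{2}$$
For $s\in(0,1]$ and $L>1$, let $\mathcal P=\mathcal P(s,d,L)$ be the set of triples $P=(a,b,F)$ satisfying (2) and the next two conditions.

**(C.1)** $|a|\le L$, $1/L\le b\le L$, and $|a(x)-a(x')|+|b(x)-b(x')|\le L|x-x'|^s$ on $[0,1]^d$.

**(C.2)** $1/L\le(1+|z|)f(z)/\bar F(z)\le L$ for almost every $z\ge q(\mu_0)$.

Condition (C.2) is not assumed in [1]. It holds for some $L$ if $f$ is positive, continuous and satisfies the von Mises condition $zf(z)/\bar F(z)\to1/\gamma$. It guarantees that the iid rate is $k^{-1/2}$ at every level.

The *Hill curve* of $Z$ is
$$\gamma_Z(p)=\frac1p\int_0^p\log\frac{q(t)}{q(p)}\,dt,\qquad 0<p<\mu_2 .$$
It is the function estimated by a Hill plot, and is called the fitted Pareto index in [9]. It tends to the tail-index as $p\to0$ when $\bar F$ is regularly varying.

Throughout, $k=k_n$ is an intermediate sequence of integers: $k\to\infty$ and $k/n\to0$. The target $T_n(P)$ is either $\log q(k/n)$ or $\gamma_Z(k/n)$. The corresponding *oracle* $\tilde T_n$ is $\log Z_{n-k,n}$ or Hill's statistic of the $Z_i$. By Lemma 3,
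$$\tilde T_n-T_n(P)=O_{\mathbb P}(k^{-1/2})\quad\text{uniformly on }\mathcal P.\tag{3}$$

## 3 Inference

A *rectangle* is a set $R=I\times(y,y']$, where $I\subset\{1,\dots,n\}$ is an interval of integers and $-\infty\le y<y'\le\infty$. Put
$$N(R)=\#\{i\in I:y<Y_i\le y'\},\qquad \nu_P(R)=\mathbb E_PN(R).$$
The estimator has three stages.

(i) Fix a sequence in $\mathcal P$ that is dense for the total variation distance between the laws of the sample. Let $P^\star=(a^\star,b^\star,F^\star)$ be its first element such that
$$\big|\sqrt{N(R)}-\sqrt{\nu_{P^\star}(R)}\big|\le13\sqrt{\log n}\quad\text{for all rectangles }R.\tag{4}$$
If there is none, take the first element of the sequence. Rational endpoints suffice in (4), so this choice is measurable. Let $q^\star$ be the quantile function of $F^\star$.

(ii) Compute the residuals $\hat Z_i=(Y_i-a^\star(x_i))/b^\star(x_i)$.

(iii) With $k^\circ=n^{(s+d)/(2s+d)}$, define
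$$\hat q(p)=\begin{cases}\hat Z_{n-\lfloor np\rfloor,n},&np\le k^\circ,\\ q^\star(p),&np>k^\circ,\end{cases}\qquad \hat\gamma(p)=\frac1p\int_0^p\log\frac{\hat q(t)}{\hat q(p)}\,dt .$$

Let $\hat T_n$ be $\log\hat q(k/n)$ or $\hat\gamma(k/n)$, according to the target, and zero if a logarithm is undefined. For $k\le k^\circ$, $\hat\gamma(k/n)$ is Hill's statistic of the residuals, as in [1].

## 4 Main results

Set
$$\epsilon_n=n^{-s/(2s+d)},\qquad e_n(k)=\min\big(\epsilon_n,\ k^{-s/(s+d)}\big).$$
In the lower bounds, $\gamma>0$ is arbitrary and $L_0$ is a constant depending only on $\gamma$ and the $\mu_j$. Infima are over all estimators.

**Theorem 1.** *Let $L\ge L_0$. There is $c>0$ such that, for every intermediate sequence and both targets,*
$$\liminf_{n\to\infty}\ \inf_{\hat T}\ \sup_{P\in\mathcal P}\ \mathbb P_P\Big(|\hat T-T_n(P)|\ge c\max\Big\{k^{-1/2},\frac{e_n(k)}{\log^3n}\Big\}\Big)\ge\frac14 .$$
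*The bound $c\,e_n(k)/\log^3n$ remains valid if $Z$ is also required to have a continuous density, to have tail-index exactly $\gamma$, and to satisfy the second-order condition (A.4) of [1].*

The proof places a ripple of relative width about $\sigma$ in the density of $Z$, at the quantile of level $k/n$. The scale function fluctuates by $\sigma$ on cells of volume about $\sigma^{d/s}$. The bulk of the sample cannot detect these fluctuations if $n\sigma^{2+d/s}$ is small. The observations in the ripple are too sparse to follow them if $k\sigma^{1+d/s}$ is small. These two constraints give $e_n(k)$.

The next result shows that nothing else is lost, apart from logarithms.

**Theorem 2.** *There is a constant $C$ such that, for both targets and uniformly on $\mathcal P$:*

(i) *if $k\le k^\circ$, then $\hat T_n-\tilde T_n=O_{\mathbb P}\big((\log n/n)^{s/(2s+d)}\big)$;*

(ii) *if $k>k^\circ$, then $\hat T_n-T_n(P)=O_{\mathbb P}\big(k^{-s/(s+d)}\log^Cn\big)$.*

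*Consequently, for $L\ge L_0$, the minimax rate is $\max\{k^{-1/2},e_n(k)\}$ up to logarithmic factors.*

Part (i) is the argument of [1], made uniform. Part (ii) rests on a different fact. If two models fit the data and their quantile curves differ by a non-constant function, then the distribution function of $Z$ is almost affine on the range of that difference. The difference therefore averages out.

Say that the *oracle rate is attainable* on a class if some estimator satisfies $\sqrt k(\hat T-T_n(P))=O_{\mathbb P}(1)$ uniformly on it. By (3), this is equivalent to $\sqrt k(\hat T-\tilde T_n)=O_{\mathbb P}(1)$. It is thus a weaker requirement than a uniform version of equation (26) in [1].

**Corollary 1.** *Let $L\ge L_0$ and $k=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$. The following holds for both targets.*

(i) *If $s<d$, the oracle rate is attainable on $\mathcal P$ when $\kappa<2s/(2s+d)$, and is not when $\kappa>2s/(2s+d)$.*

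(ii) *Let $d=1$, and replace $|x-x'|^s$ in (C.1) by $\varpi(|x-x'|)$, where $\varpi(t)=t\log^7(e^7/t)$. The oracle rate is attainable when $\kappa<2/3$, and is not when $\kappa>2/3$.*

For $s=d=1$, Theorem 2 gives the rate $k^{-1/2}$, up to logarithms, for every intermediate $k$. Our last result shows that the usual residual quantile does not achieve this.

**Theorem 3.** *Let $L\ge L_0$. Let $(\check a_i,\check b_i)_{i\le n}$ depend on the data only through $(\min(Y_i,y_0))_{i\le n}$, for some constant $y_0$. Assume that*
$$\max_i\big\{|\check a_i-a(x_i)|+|\check b_i-b(x_i)|\big\}\to0$$
*in probability, uniformly on $\mathcal P$. Put $\check Z_i=(Y_i-\check a_i)/\check b_i$. If $k\epsilon_n^2\to\infty$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}\ \mathbb P_P\Big(\Big|\frac{\check Z_{n-k,n}}{q(k/n)}-1\Big|\ge c\,\epsilon_n\Big)>0 .$$

Consistent local quantiles at the levels $\mu_1,\mu_2,\mu_3$ are unchanged by censoring at $y_0=2L+1$, with probability tending to one. Theorem 3 therefore covers the kernel standardization of [1], with a boundary correction so that all $n$ points are used, for any bandwidth that makes it uniformly consistent.

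## 5 Illustration and scope

The table gives the minimax rates, up to logarithms, for Lipschitz $a$ and $b$.

| $d$ | rate $k^{-1/2}$ | plateau | beyond the plateau |
|---|---|---|---|
| 1 | all $k$ | none | not applicable |
| 2 | $k\le n^{1/2}$ | $n^{-1/4}$, up to $k=n^{3/4}$ | $k^{-1/3}$ |
| 3 | $k\le n^{2/5}$ | $n^{-1/5}$, up to $k=n^{4/5}$ | $k^{-1/4}$ |

The lower bounds are uniform statements, and the least favourable laws depend on $n$. They do not apply to classes on which the tail beyond level $k/n$ is uniformly Pareto up to $o(k^{-1/2})$, and they do not restrict the estimation of $\gamma$ itself. They limit the accuracy of the Hill plot and of the tail quantile process.

The estimator of Section 3 uses $s$ and $L$, and we give no efficient algorithm for it. Whether a logarithmic loss is necessary when $s=d=1$ is left open.

## A Appendix: Proofs

Write $\ell=\log n$, $\beta=s/d\le1$, $a_i=a(x_i)$, $b_i=b(x_i)$ and $\delta=(\ell/n)^{\beta/(2\beta+1)}$. Constants depend only on $s,d,L$ and the $\mu_j$, and also on $\gamma$ and $y_0$ where these appear. The integer $n$ is large. We write $A\lesssim B$ for $A\le CB$, $A\asymp B$ for a two-sided bound, and $A\preceq B$ for $A\le\ell^CB$. By (1) and (C.1),
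$$|a_i-a_j|+|b_i-b_j|\lesssim(|i-j|/n)^\beta.\tag{5}$$

### A.1 Auxiliary lemmas

**Lemma 1.** (i) *The design can be numbered so that (1) holds.*

(ii) *There is $c_0\in(0,1/2]$ with the following property. If $P\in\mathcal P$, $p\le\mu_1$, $u=q(p)$ and $v=1+|u|$, then $\bar F(u+vt)\asymp p$ and $vf(u+vt)\asymp p$ for almost every $|t|\le c_0$.*

*Proof.* (i) Choose $j$ with $1/m\le2^{-j}<2/m$. Each half-open dyadic cube of side $2^{-j}$ contains between $1$ and $2^d$ design points. Along a Hilbert curve, the points of two cubes of ranks $r,r'$ are within distance $C\{(|r-r'|+1)2^{-jd}\}^{1/d}$; see [12] for such curves. Number the points cube by cube.

(ii) For $|t|\le1/2$ we have $1+|u+vt|\asymp v$. By (C.2), $-\log\bar F(u+vt)$ has derivative $\asymp1$ as long as $u+vt\ge q(\mu_0)$. To reach $q(\mu_0)$, it must vary by at least $\log(\mu_0/\mu_1)$. This is impossible if $|t|\le c_0$ with $c_0$ small. □

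Call $P,P^\star\in\mathcal P$ *close* if $|\sqrt{\nu(R)}-\sqrt{\nu^\star(R)}|\le25\sqrt\ell$ for all rectangles, where $\nu=\nu_P$ and $\nu^\star=\nu_{P^\star}$. This relation is symmetric, and it implies
$$|\nu(R)-\nu^\star(R)|\lesssim\sqrt{\ell\,\nu(R)}+\ell.\tag{6}$$

**Lemma 2.** *With $\mathbb P_P$-probability at least $1-2n^{-2}$, the model $P^\star$ of Section 3 is close to $P$.*

*Proof.* For each $I$, cut the real line into $|I|$ intervals $J$ with $\nu(I\times J)=1$. Over all $I$, at most $n^4$ rectangles have their endpoints at these cuts. By Bernstein's inequality, with probability at least $1-2n^{-2}$ all of them satisfy $|N-\nu|\le\sqrt{12\ell\nu}+6\ell$.

Any rectangle lies between two such rectangles, the inner one possibly empty, whose masses are within $2$ of its own. Hence $|N-\nu|\le\sqrt{12\ell(\nu+2)}+6\ell+2$ for all rectangles. Treating the cases $\nu\ge\ell$ and $\nu<\ell$ separately gives $|\sqrt N-\sqrt\nu|\le12\sqrt\ell$.

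An element of the dense sequence within total variation $1/n$ of $P$ then satisfies (4). The triangle inequality concludes the proof. □

**Lemma 3.** *Let $\tilde q(t)=Z_{n-\lfloor nt\rfloor,n}$. Uniformly on $\mathcal P$, we have $\mathbb P(Z_{n-k,n}\ge1)\to1$ and*
$$\Big|\log\frac{\tilde q(k/n)}{q(k/n)}\Big|+\frac nk\int_0^{k/n}\Big|\log\frac{\tilde q(t)}{q(t)}\Big|\,dt=O_{\mathbb P}(k^{-1/2}).$$

*Proof.* Write $Z_{n-j+1,n}=q(V_{j,n})$, where the $V_{j,n}$ are uniform order statistics. By (C.2), $q(t)\to\infty$ uniformly on $\mathcal P$ as $t\to0$, which gives the first claim. Also $|\log q(t)-\log q(t')|\le2L|\log(t/t')|$ when both quantiles are at least $1$.

By Rényi's representation, $-\log V_{j,n}$ has mean $\log(n/j)+O(1/j)$ and variance $O(1/j)$. Thus $\mathbb E|\log(nV_{j,n}/j)|\lesssim j^{-1/2}$. Moreover $n\int_{(j-1)/n}^{j/n}|\log(nt/j)|\,dt\lesssim1/j$. Sum over $j$ and apply Markov's inequality. □

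**Lemma 4.** *If $P$ and $P^\star$ are close, then $\max_i\{|a_i-a_i^\star|+|b_i-b_i^\star|\}\lesssim\delta$.*

*Proof.* Fix $\mu\in\{\mu_1,\mu_2,\mu_3\}$, and put $g_i=a_i+b_iq(\mu)$ and $g_i^\star=a^\star_i+b^\star_iq^\star(\mu)$. Suppose $g_i^\star>g_i+K\delta$ for some $i$, where $K$ is a large constant. Take $I\ni i$ with $|I|=\lceil n\delta^{1/\beta}\rceil$, so that $\delta^2|I|\ge\ell$.

By (5), both curves vary by $O(\delta)$ on $I$. For $R=I\times(g_i+K\delta/2,\infty]$, Lemma 1 then gives $\nu(R)\le|I|(\mu-cK\delta)$, whereas $\nu^\star(R)\ge|I|\mu$. But (6) bounds the difference by $C\delta|I|$, a contradiction.

By symmetry, $|g_i-g_i^\star|\lesssim\delta$ for all $i$. The claim follows from (2). □

In the next lemma and in Proposition 1, $k$ is any real number in $[k^\circ,\mu_1n]$. We set
$$p=k/n,\quad u=q(p),\quad v=1+|u|,\quad w=k^{-\beta/(1+\beta)},\quad h_0=w^{1/\beta}=1/(kw).$$
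Note that $nh_0\ge1$ and
$$\max(k^{-1/2},n^{-\beta})\le w\le\delta,\qquad\delta^2\preceq w.\tag{7}$$
For $|t|\le c_0/2$, let $g_i(t)=a_i+b_i(u+vt)$ and
$$E_I(t)=\frac1{p|I|}\sum_{i\in I}\big\{\mathbb P_P(Y_i>g_i(t))-\mathbb P_{P^\star}(Y_i>g_i(t))\big\}.$$

**Lemma 5.** *Let $P$ and $P^\star$ be close. There is $c_1>0$ such that, if $h=|I|/n\in[h_0,c_1]$, then*
$$|E_I(t)-E_I(t')|\preceq w+\sqrt{|t-t'|/(kh)}.$$
*Moreover $|E_{\{1,\dots,n\}}(t)|\preceq w$.*

*Proof.* Regard $\nu$ and $\nu^\star$ as measures on $\{1,\dots,n\}\times\mathbb R$. For small $c_1$, Lemma 1 and (5) show that each $Y_i$, $i\in I$, has density $\lesssim p/v$ under $P$ between $\min_Ig(-c_0/2)$ and $\max_Ig(c_0/2)$.

Fix $t$ and write $g=g(t)$. Bisect $I$ repeatedly. At level $j$ this gives $2^j$ intervals of length $\asymp nh_j$, where $h_j=2^{-j}h$. Stop at the level $J$ for which $h_0\le h_J<2h_0$. Let $g^{(j)}$ be the step function equal to the minimum of $g$ on each interval of level $j$.

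The region between $g^{(j)}$ and $g^{(j+1)}$ consists of at most $2^{j+1}$ rectangles. Each has $\nu$-mass $\lesssim kh_j^{1+\beta}$, and $kh_j^{1+\beta}\ge1$. By (6), the $(\nu-\nu^\star)$-mass of the region is, in absolute value,
$$\preceq2^j\sqrt{kh_j^{1+\beta}}=h\sqrt{kh_j^{\beta-1}}\le h\sqrt{kh_0^{\beta-1}}=hkw.$$
The region between $g^{(J)}$ and $g$ is covered by $2^J\le hkw$ rectangles. Each has $\nu$-mass $O(1)$, and hence $\nu^\star$-mass $O(\ell)$. Since $J\lesssim\ell$,
$$\big|(\nu-\nu^\star)\{(i,y):i\in I,\ \min_Ig<y\le g_i\}\big|\preceq hkw.$$

For the first claim, it remains to apply (6) to the rectangle between $\min_Ig(t)$ and $\min_Ig(t')$. Its $\nu$-mass is $\lesssim kh|t-t'|$. Divide by $p|I|=kh$, and use $1/(kh)\le w$.

Applying (6) to $I\times(\min_Ig,\infty]$ instead gives $|E_I(t)|\preceq w+(kh)^{-1/2}$. Split $\{1,\dots,n\}$ into intervals with $h\in[c_1/2,c_1]$ and use (7) to get the second claim. □

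### A.2 Preliminary results

The first proposition is the deterministic core of the upper bound.

**Proposition 1.** *If $P$ and $P^\star$ are close, then $|q^\star(p)-q(p)|\preceq vw$, uniformly in $k\in[k^\circ,\mu_1n]$.*

*Proof. Step 1: a rough bound.* Put $u^\star=q^\star(p)$. By Lemma 4,
$$\frac{g_i(t)-a_i^\star}{b_i^\star}=u+v\{t+O(\delta)\}.$$
Take $t=\ell^K\delta$ with $K$ a large constant. Lemmas 1 and 5 show that the average of $\mathbb P_{P^\star}(Y_i>g_i(t))$ is less than $p$. Hence $u^\star\le u+2vt$. The same argument with $-t$ gives a lower bound, so $|u^\star-u|\preceq v\delta$.

Define
$$G(t)=\frac{\bar F^\star(u^\star+vt)}p,\qquad D_i=\frac{a_i^\star+b_i^\star u^\star-a_i-b_iu}{vb_i^\star},\qquad R_0=\max_i|D_i|.$$
Then $G(0)=1$, and $-G'\asymp1$ on a fixed neighbourhood of zero. Also $R_0\preceq\delta$ and $|D_i-D_j|\lesssim(|i-j|/n)^\beta$.

*Step 2: comparison of windows.* We have exactly
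$$E_I(t)=\frac{\bar F(u+vt)}p-\frac1{|I|}\sum_{i\in I}G\Big(t\,\frac{b_i}{b_i^\star}-D_i\Big).$$
For $|t|\le20\ell R_0$, replacing $b_i/b_i^\star$ by $1$ costs $O(|t|\delta)\preceq w$, by (7). Let $S_I(t)=|I|^{-1}\sum_{i\in I}G(t-D_i)$. If $I$ and $I'$ have the same length $nh$, with $h\in[h_0,c_1]$, and $|t|,|t'|\le20\ell R_0$, Lemma 5 gives
$$\big|S_I(t)-S_I(t')-S_{I'}(t)+S_{I'}(t')\big|\preceq w+\sqrt{|t-t'|/(kh)}.\tag{8}$$
It also gives
$$\Big|\frac1n\sum_{i=1}^nG(-D_i)-1\Big|\preceq w.\tag{9}$$

*Step 3: $G$ is almost affine.* We claim that $G$ differs from its chord by $\preceq w$ on $[-\max D,-\min D]$. Let $W=(\max D-\min D)/2\le R_0$. If $W\le\ell^2w$, the claim holds because $G$ is Lipschitz. So assume $W>\ell^2w$.

Write $\Delta_\xi G(y)=G(y+\xi)-2G(y)+G(y-\xi)$ and
$$\Omega(R)=\sup\{|\Delta_\xi G(y)|:\ |y|\le R,\ 0<\xi\le W\}.$$
Let $K_\tau(y)=\tau^{-1}(1-|y|/\tau)_+$ and $G_\tau=K_\tau*G$. Then
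$$G_\tau''=\tau^{-2}\Delta_\tau G,\qquad G_{2\tau}-G_\tau=\tfrac14\Delta_\tau G_\tau.\tag{10}$$

Fix $\tau\in[\ell^2w/2,W]$. Use windows of length $nh$, with $h\asymp(\tau/\ell)^{1/\beta}$, short enough that $D$ oscillates by at most $\tau/\ell$ on each. Then $h\in[h_0,c_1]$ and
$$\sqrt{\tau/(kh)}\preceq\sqrt{w^{1-1/\beta}/k}=w.$$
Let $\bar D_I$ be the mean of $D$ on $I$. Taylor's formula and (10) give
$$(K_\tau*S_I)(t)=G_\tau(t-\bar D_I)+O\big(\ell^{-2}\,\Omega(|t|+R_0)\big).\tag{11}$$

As $I$ slides, $\bar D_I$ moves by steps $O(n^{-\beta})=O(w)$. It comes within $\tau/\ell$ of both $\min D$ and $\max D$. So for each $\xi\in(0,\tau]$ there are windows with $\bar D_I-\bar D_{I'}=\xi+O(w)$. Convolve (8), taken with $t'=t-\xi$, with $K_\tau$. Insert (11) and put $y=t-\bar D_I$. For $|y|\le R\le11\ell R_0$, this yields
$$|\Delta_\xi G_\tau(y)|\le\ell^Cw+C\ell^{-2}\,\Omega(R+3R_0),\qquad0<\xi\le\tau.\tag{12}$$

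Sum the second identity of (10) over $\tau=W/2,W/4,\dots$, until $\tau\in[\ell^2w/2,\ell^2w)$. There are $O(\ell)$ terms, and $|G-G_\tau|\lesssim\ell^2w$ at the last one. Therefore
$$\sup_{|y|\le R}|G(y)-G_W(y)|\le\ell^Cw+C\ell^{-1}\Omega(R+3R_0).$$
Together with (12) for $\tau=W$, this gives
$$\Omega(R)\le\ell^Cw+\tfrac12\Omega(R+4R_0),\qquad R\le10\ell R_0 .$$
Iterate $\lceil2\ell\rceil$ times, starting from $R=R_0$. Since $\Omega$ is bounded on this range, $\Omega(R_0)\preceq w$.

Finally, let $y$ maximize the distance between $G$ and its chord. Let $\xi\le W$ be the distance from $y$ to the nearer endpoint. Then $|\Delta_\xi G(y)|$ is at least that maximum, which proves the claim.

*Step 4: conclusion.* Let $\bar D$ be the mean of all the $D_i$. Step 3 and (9) give $|G(-\bar D)-1|\preceq w$, so $|\bar D|\preceq w$. This reads
$$|A+q^\star(p)-Bq(p)|\preceq vw,\qquad A=\frac1n\sum_i\frac{a_i^\star-a_i}{b_i^\star},\quad B=\frac1n\sum_i\frac{b_i}{b_i^\star}.$$
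The numbers $A$ and $B$ do not depend on $p$. Taking $p=\mu_1,\mu_2,\mu_3$ and using (2) gives $|A|+|B-1|\preceq n^{-\beta/(1+\beta)}\le w$. The result follows. □

For the lower bounds, let $U$ have the Gumbel density
$$\phi(t)=\gamma^{-1}e^{-t/\gamma}\exp(-e^{-t/\gamma}),$$
with survival function $\bar\Phi$, so that $e^U$ is Fréchet. All our examples have the form
$$\log Y_i=\theta(x_i)+U_i,\tag{13}$$
where the $U_i$ are iid with density $\phi$ or a perturbation of it. Write $e^{U_i}=a_0+b_0Z_i$, with $a_0,b_0$ chosen so that (2) holds. Then (13) is a location-scale model with $a=a_0e^\theta$ and $b=b_0e^\theta$.

The unperturbed law satisfies (C.2) for some constant. The perturbations below change its density, on the range relevant to (C.2), by bounded factors or by a dilation tending to one. All the examples therefore lie in the class for $L\ge L_0$, provided $|\theta|\le1$ and $\theta$ has the required modulus of continuity with constant $1$.

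**Proposition 2.** *Let $\varpi$ be nondecreasing, with $\varpi(t)/t$ nonincreasing. Let $\mathcal P_\varpi$ be the class obtained by using $\varpi(|x-x'|)$ in (C.1), with $L\ge L_0$. Let $k$ be intermediate, and let $\sigma=\sigma_n$ and $h=h_n$ satisfy $1/h\in\mathbb N$ and*
$$nh^d\ge1,\quad nh^d\sigma^2\le1,\quad kh^d\sigma=o(\ell),\quad\sigma\ell^2\to0,\quad\sigma\sqrt\ell=o(\varpi(h)).\tag{14}$$
*Then, for both targets and some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat T}\ \sup_{P\in\mathcal P_\varpi}\mathbb P_P\big(|\hat T-T_n(P)|\ge c\sigma/\ell^2\big)\ge\tfrac12 .$$
*The error laws used have the additional properties listed in Theorem 1.*

*Proof. Step 1: two error laws.* Let $p=k/n$, $\eta=p\sigma/\ell$ and $\omega=M\ell/\sigma$, where the constant $M$ is chosen in Step 4. Define $t_0$ by $(1-\eta)\bar\Phi(t_0)+\eta/2=p$. With $\varphi_\sigma$ the $\mathcal N(0,\sigma^2)$ density, put
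$$\phi_\pm=(1-\eta)\phi+\eta\,\psi_\pm(\cdot-t_0),\qquad\psi_\pm(y)=\varphi_\sigma(y)(1\pm\sin\omega y).$$
These are probability densities. On any fixed half-line $[t_1,\infty)$ we have $\phi(t)\asymp pe^{-(t-t_0)/\gamma}$. Hence $\phi_\pm/\phi\to1$ uniformly there.

The corresponding variables $Z$ have continuous densities. For fixed $n$, the added component has a tail lighter than any power. So, as $t\to\infty$,
$$q_\pm(1/t)=C_\pm t^\gamma\{1-(c_\pm+o(1))\,t^{-\min(\gamma,1)}\}$$
with $C_\pm,c_\pm>0$. This gives tail-index $\gamma$ and condition (A.4) of [1].

*Step 2: separation.* Let $\Psi(y)=\int_y^\infty\varphi_\sigma(z)\sin(\omega z)\,dz$. Then
$$\bar\Phi_+(t)-\bar\Phi_-(t)=2\eta\Psi(t-t_0),\qquad\bar\Phi_\pm(t_0)=p\pm\eta\Psi(0).$$
Integration by parts and the Riemann–Lebesgue lemma give $\Psi(0)\sim(\sqrt{2\pi}\,\sigma\omega)^{-1}$. Both densities are $\asymp p$ near $t_0$. The upper quantile functions $t_\pm(\cdot)$ of $\phi_\pm$ therefore satisfy
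$$t_+(p)-t_-(p)\asymp\sigma/\ell^2 .$$

Next, $|\Psi(y)|\le\int_{|y|}^\infty\varphi_\sigma$. This has two consequences. The normalizing constants $a_0,b_0$ of the two laws differ by $O(\sigma^2)$, and
$$\frac1p\int_0^p|t_+(r)-t_-(r)|\,dr\le\frac1p\int|\bar\Phi_+-\bar\Phi_-|\lesssim\frac{\eta\sigma}p\le\sigma^2 .$$
The map $t\mapsto\log(e^t-a_0)$ has derivative $1+o(1)$ on $[t_0-1,\infty)$, and $\sigma^2=o(\sigma/\ell^2)$. So the two values of $\log q(p)$ differ by $\asymp\sigma/\ell^2$, while the two values of $p^{-1}\int_0^p\log q$ differ by $O(\sigma^2)$. Both targets are thus separated by $\asymp\sigma/\ell^2$.

*Step 3: the prior.* Let $\Lambda_j$ be the multilinear hat functions attached to the nodes of $h\mathbb Z^d\cap[0,1]^d$. They sum to one. Put $\theta=\sum_j\theta_j\Lambda_j$, with $\theta_j$ iid $\mathcal N(0,\sigma^2)$. With probability tending to one, $\max_j|\theta_j|\le2\sigma\sqrt\ell$. On that event,
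$$|\theta(x)-\theta(x')|\lesssim\sigma\sqrt\ell\,\min(1,|x-x'|/h)\le\frac{\sigma\sqrt\ell}{\varpi(h)}\,\varpi(|x-x'|),$$
so both models belong to $\mathcal P_\varpi$.

Let $\mathbb Q_\pm$ be the laws of the sample, averaged over $\theta$. By the two-hypothesis argument [15, Chapter 2], it suffices to show that their total variation distance tends to zero.

*Step 4: indistinguishability.* Mark each index independently with probability $\eta$. Draw $U_i$ from $\psi_\pm(\cdot-t_0)$ if $i$ is marked, and from $\phi$ otherwise. Revealing the marks can only increase the total variation distance.

Call $i$ and $i'$ neighbours if $\Lambda_j(x_i)\Lambda_j(x_{i'})>0$ for some node $j$. Each index has at most $\Delta\lesssim nh^d$ neighbours, and $\Delta\eta\to0$ by (14). A *cluster* is a connected component of the marked indices. Counting plane trees shows that at most $(4\Delta)^r$ connected sets of size $r+1$ contain a given index. The probability that some cluster has more than $\lceil\ell\rceil$ elements is thus at most $n(4\Delta\eta)^{\lceil\ell\rceil}\to0$.

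Fix marks for which there is no such cluster. We change the sign from $+$ to $-$ one cluster at a time, and bound the effect of each change.

Let $\mathcal K$ be the current cluster. Let $\mathcal J$ be the set of nodes whose hat function is positive at some point of $\mathcal K$, so that $|\mathcal J|\le2^d|\mathcal K|$. The mean $\vartheta$ of $(\theta_j)_{j\in\mathcal J}$ has law $\mathcal N(0,\sigma^2/|\mathcal J|)$. It is independent of the differences $\theta_j-\vartheta$, $j\in\mathcal J$, and of the other $\theta_j$. Reveal all the latter variables too. Then $\theta(x_i)$ is a known number plus $\lambda_i\vartheta$, where
$$\lambda_i=\sum_{j\in\mathcal J}\Lambda_j(x_i)\in[0,1].$$
We have $\lambda_i=1$ on $\mathcal K$. The set $\mathcal B=\{i\notin\mathcal K:\lambda_i>0\}$ contains only unmarked indices, and $|\mathcal B|\lesssim|\mathcal K|nh^d$.

Only the observations in $\mathcal K\cup\mathcal B$ matter for this change of sign. After known shifts, the difference of their two joint densities at $y=(y_i)$ is $\int_{\mathbb R}\Pi_y(z)H_y(z)\,dz$, where
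$$\Pi_y(z)=\prod_{i\in\mathcal K}\{1+\sin\omega(y_i-z)\}-\prod_{i\in\mathcal K}\{1-\sin\omega(y_i-z)\},$$
$$H_y(z)=\varphi_{\sigma/\sqrt{|\mathcal J|}}(z)\prod_{i\in\mathcal K}\varphi_\sigma(y_i-z)\prod_{i\in\mathcal B}\phi(y_i-\lambda_iz).$$
Only products of an odd number of sines survive in $\Pi_y$. Hence
$$\Pi_y(z)=\sum_{r\text{ odd}}c_r(y)\,e^{\mathrm ir\omega z},\qquad\sum_r|c_r(y)|\le2^{|\mathcal K|}.$$

The function $H_y$ is entire and has Gaussian decay in the strip $|\operatorname{Im}z|\le\sigma$. In the term of index $r$, move the contour to $\operatorname{Im}z=\sigma\operatorname{sign}(r)$. Since $r\ne0$, this gains a factor at most $e^{-\omega\sigma}=e^{-M\ell}$. For real $t$ and $|\tau|\le\sigma$,
$$|\varphi_\varsigma(t+\mathrm i\tau)|=e^{\tau^2/(2\varsigma^2)}\varphi_\varsigma(t),\qquad\int|\phi(t+\mathrm i\tau)|\,dt=\frac1{\cos(\tau/\gamma)}\le e^{\sigma^2/\gamma^2}.$$
Integrating in $y$, the $L^1$ distance between the two densities is at most
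$$2^{|\mathcal K|}\exp\Big(-M\ell+\frac{|\mathcal J|+|\mathcal K|}2+\frac{\sigma^2|\mathcal B|}{\gamma^2}\Big)\le\exp(C_2|\mathcal K|-M\ell).$$
Here we used $nh^d\sigma^2\le1$, and $C_2$ does not depend on $M$.

There are at most $n$ clusters, each of size at most $\ell+1$. With $M=C_2+2$, the sum of these bounds tends to zero. □

### A.3 Proofs of main results

**Proof of Theorem 1.** Write $e=e_n(k)$. Apply Proposition 2 with
$$\varpi(t)=t^s,\qquad\sigma=e/\ell,\qquad h=1/\lceil e^{-1/s}\rceil.$$
Conditions (14) follow from $ne^{2+1/\beta}\le1$, $ke^{1+1/\beta}\le1$, $ne^{1/\beta}\to\infty$ and $e\le\epsilon_n$. This gives the bound $c\,e/\ell^3$.

The bound $ck^{-1/2}$ is classical. Take $\theta=0$, and compare $U$ with $U+\xi(U-t_1)_+$, where $\bar\Phi(t_1)=2k/n$ and $\xi=c'k^{-1/2}$. The densities agree below $t_1$. Above $t_1$, their log-ratio is $O(\xi(1+t-t_1))$. The $\chi^2$ divergence per observation is therefore $\lesssim\xi^2k/n$. For small $c'$, the laws of the two samples are within $1/2$ in total variation. The two targets change by $(1+o(1))\gamma\xi\log2$ and $(1+o(1))\gamma\xi$ respectively.

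For each $n$, use the construction that gives the larger bound. □

**Proof of Theorem 2.** Work on the event of Lemma 2. Lemma 4 gives $|\hat Z_i-Z_i|\le C\delta(1+|Z_i|)$ for all $i$. The maps $z\mapsto z\pm C\delta(1+|z|)$ are increasing, so the order statistics satisfy the same inequality, as in [1, Lemma 5]. By Lemma 3, with probability tending to one,
$$|\log\hat q(t)-\log\tilde q(t)|\lesssim\delta\qquad\text{for all }t\le k^\circ/n.$$
This proves (i).

Let $k>k^\circ$. Since $q(k/n)\to\infty$ uniformly, Proposition 1 gives $|\log(\hat q(t)/q(t))|\preceq(nt)^{-\beta/(1+\beta)}$ for $k^\circ/n<t\le k/n$. This settles the quantile.

For the Hill curve, apply Lemma 3 with $\lceil k^\circ\rceil$ in place of $k$ to obtain
$$\frac nk\int_0^{k/n}\Big|\log\frac{\hat q}{q}\Big|\le O_{\mathbb P}\Big(\frac{k^\circ\delta+\sqrt{k^\circ}}k\Big)+\frac{\ell^C}k\int_{k^\circ}^kr^{-\beta/(1+\beta)}\,dr .$$
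Since $\delta\preceq(k^\circ)^{-\beta/(1+\beta)}$, both terms have the required order.

The final statement follows from (i), (ii), (3) and Theorem 1. □

**Proof of Corollary 1.** (i) If $\kappa<2s/(2s+d)$, then $k\le k^\circ$ and $\sqrt k\,\delta\to0$, so Theorem 2(i) and (3) apply. If $\kappa>2s/(2s+d)$ and $s<d$, then $\sqrt k\,e_n(k)$ grows like a positive power of $n$, so Theorem 1 applies.

(ii) For every $s<1$, the class is contained in $\mathcal P(s,1,L')$ for some $L'$. Taking $s$ close to $1$ settles the case $\kappa<2/3$. For $\kappa>2/3$, apply Proposition 2 with
$$\sigma=k^{-1/2}\ell^{5/2},\qquad h=1/\lceil k^{1/2}\ell^{7/2}\rceil.$$
Then $nh\to\infty$, $nh\sigma^2\to0$, $kh\sigma\le1/\ell$ and $\varpi(h)\asymp\sigma\ell$. So (14) holds, and the lower bound is $c\sqrt{\ell/k}$. □

**Proof of Theorem 3.** Write $\epsilon=\epsilon_n$ and $p=k/n$, and define $t_0$ by $\bar\Phi(t_0)=p$. We may assume $y_0\ge1$. In (13), couple $U_i\sim\phi$ with $U_i'=\tau(U_i)$, where
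$$\tau(t)=t+\tfrac12\min\{|t-t_0|,\ (2-|t-t_0|)_+\}.$$
The map $\tau$ has slopes in $[1/2,3/2]$ and fixes $t_0$. It is the identity outside $[t_0-2,t_0+2]$. The two error laws therefore have the same normalization and the same $u=q(p)$. For large $n$, the two censored samples coincide, and so do the standardizations.

Split the unit cube into cells of side $h=1/\lceil\epsilon^{-1/s}\rceil$. Let $\theta=c_3\epsilon\sum_j\zeta_j\chi_j$, where the $\zeta_j$ are independent random signs. Each $\chi_j\in[0,1]$ is a rescaled Lipschitz bump, supported in cell $j$ and equal to one on its central half. Put
$$\check\theta_i=\log(\check a_i+\check b_iu)-t_0,\qquad\mathcal L=\{i:Y_i>y_0\},\qquad\Gamma=\sum_{i\in\mathcal L}\min\{|\check\theta_i-\theta(x_i)|,\ c_3\epsilon\},$$
with $\check\theta_i=0$ if the logarithm is undefined.

We first use Assouad's argument [15]. Since $nh^d\epsilon^2\asymp1$, for small $c_3$ a change of one sign moves the law of the sample by at most $1/2$ in total variation. With probability tending to one, the central half of a given cell contains $\gtrsim nh^d$ indices of $\mathcal L$. For each such index, the losses under the two signs add up to at least $c_3\epsilon$. Hence $\mathbb E\Gamma\gtrsim n\epsilon$. As $\Gamma\le c_3n\epsilon$, there is $c_4>0$ such that $\mathbb P(\Gamma\ge c_4n\epsilon)\ge c_4$.

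Let $z_\pm=u(1\pm c\epsilon)$ and $t_i^\pm=\log(\check a_i+\check b_iz_\pm)-\theta(x_i)$. Note that $a_i+b_iu=e^{t_0+\theta(x_i)}$. By consistency, with probability tending to one,
$$t_i^\pm=t_0+\check\theta_i-\theta(x_i)+O(c\epsilon),\qquad|t_i^\pm-t_0|\le1/2\quad\text{for all }i.$$
Condition on $\theta$ and on the censored sample, and assume that these bounds and $\Gamma\ge c_4n\epsilon$ hold. Consider
$$\Xi=\#\{i:U_i'>t_i^+\}-\#\{i:U_i>t_i^-\}.$$
Only indices in $\mathcal L$ contribute. For them, the $U_i$ are conditionally independent, with densities $\asymp p$ on $[t_0-1,t_0+1]$. Moreover $\tau^{-1}(t)\le t-|t-t_0|/3$ for $|t-t_0|\le1/2$. The conditional mean of $\Xi$ is thus at least
$$c_5\,p\,\Gamma-Cck\epsilon\ \ge\ \tfrac12c_4c_5\,k\epsilon,$$
provided $c$ is small. Its conditional variance is $O(k)=o(k^2\epsilon^2)$. So $\Xi>0$ with probability at least $c_4-o(1)$.

On the other hand, suppose that the residual order statistics of rank $n-k$ of both samples lie in $(z_-,z_+)$. Then the first count in $\Xi$ is at most $k$ and the second is at least $k+1$, so $\Xi<0$. For at least one of the two error laws, the relative error is therefore at least $c\epsilon$ with probability at least $c_4/2-o(1)$. □

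## References

[1] Ahmad, A. A., E. H. Deme, A. Diop, and S. Girard (2019). Estimation of the tail-index in a conditional location-scale family of heavy-tailed distributions. *Depend. Model. 7*, 394–417.

[2] Ahmad, A. A., E. H. Deme, A. Diop, S. Girard, and A. Usseglio-Carleve (2020). Estimation of extreme quantiles from heavy-tailed distributions in a location-dispersion regression model. *Electron. J. Stat. 14*(2), 4421–4456.

[3] Akritas, M. G. and I. Van Keilegom (2001). Non-parametric estimation of the residual distribution. *Scand. J. Stat. 28*(3), 549–567.

[4] Bandeira, A. S., J. Niles-Weed, and P. Rigollet (2020). Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn. 2*, 25–75.

[5] Davies, P. L. and A. Kovac (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist. 29*(1), 1–65.

[6] Drees, H. (2001). Minimax risk bounds in extreme value theory. *Ann. Statist. 29*(1), 266–294.

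[7] Dudley, R. M. (1982). Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. *Z. Wahrsch. Verw. Gebiete 61*, 355–368.

[8] Girard, S., G. Stupfler, and A. Usseglio-Carleve (2021). Extreme conditional expectile estimation in heavy-tailed heteroscedastic regression models. *Ann. Statist. 49*(6), 3358–3382.

[9] Grama, I. and V. Spokoiny (2008). Statistics of extremes by oracle estimation. *Ann. Statist. 36*(4), 1619–1648.

[10] Hall, P. and A. H. Welsh (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist. 12*(3), 1079–1084.

[11] Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist. 3*(5), 1163–1174.

[12] Milne, S. C. (1980). Peano curves and smoothness of functions. *Adv. Math. 35*(2), 129–157.

[13] Morozov, V. Inference on extreme quantiles of unobserved individual heterogeneity. arXiv:2210.08524.

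[14] Müller, U. U., A. Schick, and W. Wefelmeyer. Estimating the error distribution function in nonparametric regression. arXiv:1810.01645.

[15] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[16] Wang, L., L. D. Brown, T. T. Cai, and M. Levine (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist. 36*(2), 646–664.
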